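# Summing perturbations, drop theorem and Ekeland's variational principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Hausdorff topological vector space and let $\varphi:X\to[0,+\infty]$ be any function with $\varphi(0)=0$. We prove that every proper, bounded from below, lower semicontinuous function on $X$ has an Ekeland point for the perturbation $\varphi(x-z)$ if and only if every series $\sum u_n$ with $\sum\varphi(u_n)<\infty$ converges in $X$. In that case local lower semicontinuity suffices, and we determine the best possible localization of the Ekeland point. The same condition characterizes Caristi's fixed point theorem. Qiu's variational principles under local completeness are special cases. We also prove that the drop theorem holds for a nonempty bounded convex set if and only if the set is $\sigma$-convex.

*Keywords:* Topological vector spaces; Local completeness; Drop theorem; Ekeland's variational principle

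## 1. Introduction

For a point $x$ and a convex set $B$ in a vector space, the drop $D(x,B)$ is the convex hull of $\{x\}\cup B$. Daneš' drop theorem [1] and Ekeland's variational principle [2] are two equivalent ways of using the completeness of a Banach space (see [3]). Hamel [4] proved both in sequentially complete locally convex spaces, and Qiu [5] reduced the assumption to local completeness of one set.

Throughout, spaces are real and Hausdorff, and **$f$ always denotes a proper function with values in $(-\infty,+\infty]$ which is bounded from below**. We write lsc for lower semicontinuous, and $p_S(x)=\inf\{t>0: x\in tS\}$, with $\inf\emptyset=+\infty$. The local notions are recalled in Section 2.

**Theorem 1.1** [5, Theorem 3.2]. *In a locally convex space $X$, let $S\ni0$ be convex, bounded and locally closed. Let $\alpha>0$, let $f$ be locally lsc and let $x_0\in\operatorname{dom}f$. If one of the sets $S$ and $\{f\le f(x_0)\}$ is locally complete, then some $z\in X$ satisfies*

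(i) $f(z)+\alpha p_S(z-x_0)\le f(x_0)$;

(ii) $f(z)<f(x)+\alpha p_S(x-z)$ *for all $x\ne z$.*

The choice $S=\{x:\sup_\lambda\alpha_\lambda p_\lambda(x)\le1\}$, where the seminorms $p_\lambda$ define the topology and $\alpha_\lambda>0$, gives the other version of the principle, [5, Theorem 3.1].

Further sufficient conditions were found by Bosch, García and García [6] in locally complete spaces, by Wong [7] in bornological vector spaces, by Qiu and Rolewicz [8] in locally $p$-convex spaces, and by He and Qiu [9] under sequential lower completeness. Convergence of convex series has been used as a hypothesis in vector variational principles, for example in [10].

Converse theorems go back to Weston [11] and Sullivan [12] for metric spaces. Those closest to ours are due to Suzuki [13], for semimetric spaces, and to Ivanov, Kamburova and Zlateva [14] (see also [15]). In [14] the space is first countable, and the distance is finite, vanishes exactly on the diagonal and is continuous in one variable. Variants of the theorems of Ekeland and Caristi are there shown to be equivalent to the condition that every sequence of finite length has a convergent subsequence. This does not cover Theorem 1.1, in which $X$ need not be first countable and $p_S$ need be neither finite nor continuous.

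We shall find all the translation invariant perturbations for which the principle holds. By a *perturbation* we mean an arbitrary function $\varphi:X\to[0,+\infty]$ with $\varphi(0)=0$. A *$\varphi$-series* is a series $\sum u_n$ in $X$ whose *cost* $\sum\varphi(u_n)$ is finite. We call $\varphi$ *summing* if every $\varphi$-series converges in $X$, and we put

$$\varphi^\sigma(x)=\inf\Big\{\sum_{n=1}^\infty\varphi(u_n):\ u_n\in X,\ \sum_{n=1}^\infty u_n=x\Big\}.\tag{1}$$

Clearly $\varphi^\sigma\le\varphi$. Our main result is as follows.

**Theorem 1.2.** *For a perturbation $\varphi$ on a topological vector space $X$, the following are equivalent.*

(a) *$\varphi$ is summing.*

(b) *For every locally lsc $f$ and every $x_0\in\operatorname{dom}f$, some $z\in X$ satisfies*

- (i) $f(z)+\varphi^\sigma(z-x_0)\le f(x_0)$;
- (ii) $f(z)<f(x)+\varphi^\sigma(x-z)\le f(x)+\varphi(x-z)$ *for all $x\ne z$.*

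(c) *For every lsc $f$ there is $z\in\operatorname{dom}f$ with $f(z)\le f(x)+\varphi(x-z)$ for all $x\in X$.*

*Moreover, if $\varphi^\sigma$ is replaced in* (i) *by a function which is larger at some point of $X$, then* (b) *is false.*

Here $X$ need not be locally convex, metrizable or complete, and $\varphi$ need not be convex, homogeneous, subadditive or semicontinuous.

Section 2 develops the properties of $\varphi$-series and gives an explicit test in locally convex spaces. In Section 3 we prove the variational principle in a form containing both alternatives of Theorem 1.1, and find the exact order of the admissible radial perturbations on weak $L^1$. Section 4 contains the converses, including the exact condition on $S$ in Theorem 1.1. The main difficulty lies there, since a non-Cauchy sequence of finite cost may have many cluster points and $X$ may have no nonzero continuous linear functional. In Section 5 we characterize the bounded convex sets for which the drop theorem and Phelps' lemma hold.

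## 2. Local completeness and summing perturbations

Let $X$ be a topological vector space and $\widehat X$ its completion. A sequence $(x_n)$ *converges locally* to $x$ if $t_n(x_n-x)\to0$ for some positive numbers $t_n\to\infty$. It is *locally Cauchy* if there are a bounded balanced set $B$ and numbers $\varepsilon_n\to0$ with $x_m-x_n\in\varepsilon_nB$ for $m\ge n$.

A set is *locally closed* if it contains the local limits of its sequences. It is *locally complete* if each of its locally Cauchy sequences converges locally to one of its points. A function is *locally lsc* if its sublevel sets are locally closed, so every lsc function is locally lsc. In locally convex spaces these notions agree with those of [5] (see [16, Chapter 5]).

**Definition 2.1.** A perturbation $\varphi$ is *presumming* if the partial sums of every $\varphi$-series form a Cauchy sequence. A *convex series* of a set $B$ is a series $\sum t_nb_n$ with $b_n\in B$, $t_n\ge0$ and $\sum t_n=1$. The set $B$ is *$\sigma$-convex* (CS-compact in [17]) if each such series converges to a point of $B$.

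**Lemma 2.1.** *A perturbation $\varphi$ is presumming if and only if for each $0$-neighborhood $U$ there is $\delta>0$ such that*

$$\varphi(u_1)+\dots+\varphi(u_k)<\delta\ \Longrightarrow\ u_1+\dots+u_k\in U\qquad(k\ge1,\ u_i\in X).$$

**Proof.** The condition is clearly sufficient. If it fails for $U$, choose for each $j$ a finite block of cost less than $2^{-j}$ with sum outside $U$. Placed one after another, the blocks form a $\varphi$-series which is not Cauchy. □

Formula (1) also defines $\varphi^\sigma(x)$ for $x\in\widehat X$.

**Lemma 2.2.** *Let $\varphi$ be presumming.*

(a) *If $y_n\in\widehat X$ and $\varphi^\sigma(y_n)\to0$, then $y_n\to0$. In particular, $\varphi^\sigma(y)>0$ for $y\neq0$.*

(b) *If $v_n\in\widehat X$ and $\sum\varphi^\sigma(v_n)<\infty$, then $\sum v_n$ converges to some $s\in\widehat X$ and $\varphi^\sigma(s)\le\sum\varphi^\sigma(v_n)$. If $\varphi$ is summing, then $s\in X$.*

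(c) *If in* (b) *all $v_n$ lie in $X$, then the partial sums $s_n$ are locally Cauchy in $X$. If also $s\in X$, they converge locally to $s$.*

**Proof.** (a) Let $V$ be a closed $0$-neighborhood in $\widehat X$, and take $\delta$ from Lemma 2.1 for $V\cap X$. If $\varphi^\sigma(y)<\delta$, then $y$ is a limit of partial sums lying in $V$. Hence $y\in V$.

(b) Given $\varepsilon>0$, write $v_n=\sum_ju_{nj}$ with $\sum_j\varphi(u_{nj})\le\varphi^\sigma(v_n)+2^{-n}\varepsilon$. By Lemma 2.1, the family $(u_{nj})$ satisfies Cauchy's criterion for summability. It is therefore summable in $\widehat X$, and its sum $s$ may be computed by any enumeration or any grouping of the terms [18, Chapter III, §5]. Grouping by $n$ gives $s=\sum v_n$. An enumeration represents $s$ as the sum of a $\varphi$-series of cost at most $\sum\varphi^\sigma(v_n)+\varepsilon$. Both assertions follow.

(c) Put $r_n=\sum_{k>n}\varphi^\sigma(v_k)$, and choose nondecreasing positive integers $k_n\to\infty$ with $k_nr_n\to0$. Let $y_n=k_n(s-s_n)$. By (b), $\varphi^\sigma(y_n)\le k_nr_n$, so $y_n\to0$ by (a). This gives local convergence when $s\in X$. The balanced hull $N$ of $\{y_n\}$ is bounded, and for $m\ge n$,

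$$k_n(s_m-s_n)=y_n-(k_n/k_m)y_m\in(N+N)\cap X.$$

Thus $(s_n)$ is locally Cauchy in $X$. □

It follows that on a locally complete space every presumming perturbation is summing. In locally convex spaces one functional at a time suffices to test the condition.

**Theorem 2.1.** *A perturbation $\varphi$ on a locally convex space $X$ is presumming if and only if for each $\ell\in X^*$ there is $c>0$ with*

$$\varphi(x)\ge c\min\{1,|\ell(x)|\}\quad\text{for all }x\in X.\tag{2}$$

**Proof.** Let $\varphi$ be presumming, and take $\delta$ from Lemma 2.1 for $U=\{|\ell|<1\}$. Then $|\ell(x)|<1/m$ for each positive integer $m$ with $m\varphi(x)<\delta$. If $\varphi(x)=0$, this gives $\ell(x)=0$. If $0<\varphi(x)<\delta$, the largest such $m$ satisfies $2m\varphi(x)\ge\delta$, so $|\ell(x)|\le2\varphi(x)/\delta$. Hence (2) holds with $c=\delta/2$.

Conversely, let $\sum u_n$ be a $\varphi$-series and put $t_n=\varphi(u_n)+2^{-n}$. By (2), each $\ell\in X^*$ is bounded on $\{u_n/t_n\}$. By Mackey's theorem this set is bounded. Since $X$ is locally convex and $\sum t_n<\infty$, the series $\sum u_n$ is Cauchy. □

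## 3. Ekeland's variational principle in topological vector spaces

With Lemma 2.2 at hand, the usual descent argument applies to $\varphi^\sigma$.

**Theorem 3.1.** *Let $\varphi$ be a perturbation on a topological vector space $X$, let $f$ be locally lsc and let $x_0\in\operatorname{dom}f$. Suppose that $\varphi$ is summing, or that $\varphi$ is presumming and $\{f\le f(x_0)\}$ is locally complete. Then some $z\in X$ satisfies*

(i) $f(z)+\varphi^\sigma(z-x_0)\le f(x_0)$;

(ii) $f(z)<f(x)+\varphi^\sigma(x-z)\le f(x)+\varphi(x-z)$ *for all $x\neq z$.*

**Proof.** For $x\in\operatorname{dom}f$ put

$$F(x)=\{y\in X:f(y)+\varphi^\sigma(y-x)\le f(x)\}.$$

Then $x\in F(x)$. Since $\varphi^\sigma$ is subadditive by Lemma 2.2(b), $y\in F(x)$ implies $F(y)\subset F(x)$. Choose inductively $x_{n+1}\in F(x_n)$ with

$$f(x_{n+1})\le\inf_{F(x_n)}f+2^{-n}.\tag{3}$$

The values $f(x_n)$ decrease to a real number $L$, and

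$$\sum_{k\ge n}\varphi^\sigma(x_{k+1}-x_k)\le f(x_n)-L.\tag{4}$$

Under either hypothesis, Lemma 2.2 shows that $(x_n)$ converges locally to some $z\in X$. As $f$ is locally lsc, $f(z)\le L$. Lemma 2.2(b) and (4) now give

$$\varphi^\sigma(z-x_n)\le f(x_n)-f(z).$$

Thus $z\in F(x_n)$ for all $n$, and the case $n=0$ is (i).

If $x\in F(z)$, then $x\in F(x_n)$ for all $n$, so $f(x)\ge L\ge f(z)$ by (3). Hence $\varphi^\sigma(x-z)=0$, and $x=z$ by Lemma 2.2(a). This proves (ii). □

**Corollary 3.1.** *Theorem 1.1 holds in every topological vector space.*

**Proof.** Let $\varphi=\alpha p_S$. By convexity, a finite sum of cost less than $\alpha t$ belongs to $tS$. Since $S$ is bounded, $\varphi$ is presumming.

The partial sums of a $\varphi$-series of cost less than $\alpha t$ form a locally Cauchy sequence in $tS$, by Lemma 2.2(c). So $\varphi$ is summing when $S$ is locally complete. In any case, if the series converges to $x\in X$, it converges locally, and $x\in tS$. Hence $\varphi^\sigma=\varphi$ on $X$, and Theorem 3.1 applies. □

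**Example 3.1.** Let $X$ be the quasi-Banach space weak $L^1(0,1)$, with $\|g\|=\sup_{\lambda>0}\lambda\,m(|g|>\lambda)$, where $m$ is Lebesgue measure. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0)=0$. Then $\omega(\|\cdot\|)$ is summing if and only if

$$\liminf_{t\to0^+}\frac{\omega(t)}{t\log(1/t)}>0.\tag{5}$$

We use the classical estimate of Stein and Weiss [19] (see also [20]) and its sharpness, recalling the arguments. Let $g_1,\dots,g_k$ be nonzero, $t_i=\|g_i\|$, $T=\sum t_i$ and $\lambda>0$. Let $h_i$ equal $|g_i|$ where $\lambda t_i/(2T)<|g_i|\le\lambda$, and $0$ elsewhere. Then $\int h_i\le t_i(1+\log(2T/t_i))$. Outside a set of measure at most $T/\lambda$ we have $|\sum g_i|\le\lambda/2+\sum h_i$. By Chebyshev's inequality,

$$\Big\|\sum g_i\Big\|\le T+2\sum t_i\big(1+\log(2T/t_i)\big).$$

When $T\le1/e$, the right side is at most $5\sum t_i\log(1/t_i)$. Thus (5) implies the condition of Lemma 2.1, and $X$ is complete.

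Conversely, let $g_j(s)$ be the reciprocal of the fractional part of $s-j/N$, for $1\le j\le N$. Then $\|g_j\|=1$ and $\sum g_j\ge N\log N$ almost everywhere. Take $N=\lceil1/(t\log(1/t))\rceil$. The block $tg_1,\dots,tg_N$ has cost $N\omega(t)$, and its sum has quasinorm at least $tN\log N$, which tends to $1$ as $t\to0^+$. So Lemma 2.1 forces (5).

By Theorem 1.2, $t\log(1/t)$ is therefore the exact threshold for Ekeland's principle on this space. Near $0$ it is smaller than all the powers $t^p$, $p<1$, which $p$-convexity provides.

## 4. Equivalences between summability, Ekeland's variational principle and Caristi's fixed point theorem

An *F-seminorm* is a subadditive function $q:X\to[0,\infty)$ with $q(tx)\le q(x)$ for $|t|\le1$ and $q(tx)\to0$ as $t\to0$. Note that $q(-x)=q(x)$ and $q(mx)\ge q(x)$ for positive integers $m$. Every $0$-neighborhood contains a ball of a continuous F-seminorm (see [21, Chapter 2]). The following lemma is the key step.

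**Lemma 4.1.** *If $\varphi$ is not presumming, then there are a continuous F-seminorm $q$ and a sequence $(x_n)$ in $X$ such that $\sum\varphi(x_{n+1}-x_n)<\infty$ and no subsequence of $(x_n)$ is $q$-Cauchy.*

**Proof.** A *path* is a finite sequence $a_0,\dots,a_k$, and its cost is $\sum\varphi(a_i-a_{i-1})$. Translation preserves the cost. By Lemma 2.1, after rescaling a suitable continuous F-seminorm $q$, we find paths $\gamma_k$ from $0$ to points $w_k$, of cost less than $2^{-k}$, with $q(w_k)\ge8$. Distances and total boundedness refer to $q$.

Let $v_k$ be the first point of $\gamma_k$ with $q(v_k)\ge1$. Let $T$ be the set of all points which precede $v_k$ on $\gamma_k$ for some $k$. Thus $q<1$ on $T$.

*Case 1. $T$ is totally bounded.* We first choose $k_1<k_2<\cdots$ so that the points $y_0=0$ and $y_j=v_{k_1}+\dots+v_{k_j}$ satisfy

$$\inf_{i\ne j}q(y_i-y_j)>0.\tag{6}$$

If $\{v_k\}$ is not totally bounded, there is $\rho>0$ such that, for every finite set, infinitely many $v_k$ lie at distance at least $\rho$ from it. We choose $v_{k_{j+1}}$ at distance at least $\rho$ from $\{y_i-y_j:0\le i\le j\}$, and (6) follows.

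If $\{v_k\}$ is totally bounded, we choose the indices so that $q(v_{k_l}-v_{k_j})\le2^{-l-1}$ for $1\le l\le j$. Then for $i<j$,

$$q(y_j-y_i)\ge q\big((j-i)v_{k_j}\big)-\sum_{l=i+1}^jq(v_{k_l}-v_{k_j})\ge\tfrac12,$$

and (6) holds again.

Now join $y_{j-1}$ to $y_j$ by a translate of the part of $\gamma_{k_j}$ ending at $v_{k_j}$. The resulting sequence has finite cost. Its terms have the form $y_j+b$, where $b\in T$ and $j\to\infty$ along the sequence. A Cauchy subsequence would have a further subsequence along which the $b$'s are Cauchy. The corresponding $y_j$'s would then be Cauchy, contrary to (6).

*Case 2. $T$ is not totally bounded.* Fix $\rho>0$ such that every finite set lies at distance at least $\rho$ from some point of $T$. For every nonempty finite $E\subset X$ and every $\varepsilon>0$ we have two kinds of paths.

(A) *From any $y\in X$ there is a path of cost less than $\varepsilon$ which ends at distance at least $4$ from $E$.* Indeed, let $E$ have $N$ elements and take $k$ with $N2^{-k}<\varepsilon$. The $N+1$ points $y+mw_k$, $0\le m\le N$, are at mutual distances at least $8$. So one of them is at distance at least $4$ from $E$. It is reached by following $m$ translates of $\gamma_k$.

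(B) *There is a path in $T$ of cost less than $\varepsilon$ from $0$ to a point $b$ at distance at least $\rho$ from $E$.* Indeed, add to $E$ the points of the finitely many $\gamma_k$ with $2^{-k}\ge\varepsilon$. Choose $b\in T$ at distance at least $\rho$ from this larger set. Then $b$ precedes $v_k$ on some $\gamma_k$ with $2^{-k}<\varepsilon$, and we follow $\gamma_k$ up to $b$.

Starting from $y_1=0$, we construct paths $\pi_j$ from $y_j$ to $y_{j+1}$. Let $E_j$ consist of $0$ and all points of $\pi_1,\dots,\pi_{j-1}$. By (A), take a path $\gamma$ of cost less than $2^{-j}$ from $y_j$ to a point $y'$ with $\operatorname{dist}(y',E_j)\ge4$. Next, by (B), take a path $\beta$ in $T$ of cost less than $2^{-j}$ from $0$ to a point $b$ with

$$\operatorname{dist}\big(b,\{e-p:\ e\in E_j,\ p\in\gamma\}\big)\ge\rho.\tag{7}$$

Although $\beta$ was chosen second, it is traversed first. That is, $\pi_j$ consists of the *first part* $y_j+\beta$, followed by the *second part* $\gamma+b$. It ends at $y_{j+1}=y'+b$.

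Since $q(b)<1$, we have $\operatorname{dist}(y_{j+1},E_j)\ge3$. So the $y_j$ are at mutual distances at least $3$, and the first parts of different $\pi_j$ are at distance at least $1$ from one another. By (7), the second part of $\pi_j$ is at distance at least $\rho$ from $E_j$, hence from all earlier second parts.

The concatenation of the $\pi_j$ has finite cost. Each of its subsequences meets infinitely many first parts or infinitely many second parts, and therefore is not Cauchy. □

The function $f$ in the next proof follows the idea of Weston [11] and Sullivan [12].

**Theorem 4.1.** *Statements* (a), (b), (c) *of Theorem 1.2 are equivalent to each other and to the following form of Caristi's theorem.*

(d) *Let $f$ be locally lsc, and let $G$ assign to each $x\in\operatorname{dom}f$ a nonempty set $Gx\subset X$ such that $f(y)+\varphi(y-x)\le f(x)$ for all $y\in Gx$. Then $Gz=\{z\}$ for some $z\in\operatorname{dom}f$.*

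*If $f$ is restricted to functions whose sublevel sets are all locally complete, then each of* (b), (c), (d) *holds if and only if $\varphi$ is presumming.*

**Proof.** Theorem 3.1 gives (a)⇒(b), and the point $z$ of (b) serves in (c) and (d). The same argument covers the restricted statements when $\varphi$ is presumming.

Suppose that $\varphi$ is not summing. Then there is a sequence $(x_n)$ of finite cost with no cluster point in $X$. If $\varphi$ is not presumming, we take it from Lemma 4.1. Otherwise we take the partial sums of a divergent $\varphi$-series, which are Cauchy and so cannot have a cluster point.

Every subset of $A=\{x_n:n\ge1\}$ is closed, and each $y\in A$ has a last index $n(y)$ with $x_{n(y)}=y$. Put

$$r_n=\sum_{k\ge n}\big(\varphi(x_{k+1}-x_k)+2^{-k}\big),\qquad f(y)=r_{n(y)}\quad(y\in A),$$

and $f=+\infty$ outside $A$. Then $f$ is nonnegative and lsc. For $y\in A$, the point $y'=x_{n(y)+1}$ differs from $y$, and

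$$f(y')+\varphi(y'-y)\le r_{n(y)+1}+\varphi(y'-y)<f(y).$$

Thus (c) fails, and (d) fails for $Gy=\{y'\}$.

Finally, when $(x_n)$ comes from Lemma 4.1, a Cauchy sequence in $A$ takes only finitely many values and so is eventually constant. Hence all sublevel sets of $f$ are locally complete, which proves the last assertion. □

The next theorem completes the proof of Theorem 1.2.

**Theorem 4.2.** *Let $\varphi$ be a perturbation and let $\psi:X\to[0,+\infty]$. The following are equivalent.*

(a) *For every lsc $f$ and every $x_0\in\operatorname{dom}f$ there is $z$ with $f(z)+\psi(z-x_0)\le f(x_0)$ and $f(z)<f(x)+\varphi(x-z)$ for all $x\ne z$.*

(b) *$\varphi$ is summing and $\psi\le\varphi^\sigma$ on $X$.*

*In that case* (a) *holds for all locally lsc $f$.*

**Proof.** By Theorem 3.1, (b) implies (a) for all locally lsc $f$. Assume (a). Then $\varphi$ is summing by Theorem 4.1.

Let $x=\sum u_n$ be the sum of a $\varphi$-series. On the compact space $\{0,1,\dots,\infty\}$ consider the continuous maps

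$$s_n=\sum_{k\le n}u_k,\qquad r_n=\sum_{k>n}\varphi(u_k),$$

where $s_0=0$, $s_\infty=x$ and $r_\infty=0$. Put $f(y)=\min\{r_n:s_n=y\}$, with $\min\emptyset=+\infty$. The sublevel sets of $f$ are compact, so $f$ is lsc.

If $y\in\operatorname{dom}f$ and $y\neq x$, there is a last $n$ with $s_n=y$. Then $s_{n+1}\ne y$ and

$$f(s_{n+1})+\varphi(s_{n+1}-y)\le r_n=f(y).$$

So the point $z$ given by (a) for $x_0=0$ must be $x$. Therefore $\psi(x)\le f(0)-f(x)\le\sum\varphi(u_k)$. Taking the infimum gives $\psi(x)\le\varphi^\sigma(x)$. □

**Corollary 4.1.** *Let $S$ be any subset of a topological vector space with $0\in S$, and let $\alpha>0$. The conclusion of Theorem 1.1 holds for all lsc (equivalently, all locally lsc) $f$ and all $x_0\in\operatorname{dom}f$ if and only if $S_1=\{p_S\le1\}$ is $\sigma$-convex.*

**Proof.** By Theorem 4.2 with $\psi=\varphi=\alpha p_S$, the conclusion holds exactly when every $p_S$-series converges in $X$ and satisfies $p_S(\sum u_n)\le\sum p_S(u_n)$. This property clearly makes $S_1$ $\sigma$-convex.

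Conversely, let $S_1$ be $\sigma$-convex, and let $t_n>p_S(u_n)$ with $t=\sum t_n<\infty$. Then $\sum u_n=t\sum(t_n/t)(u_n/t_n)$ converges to a point of $tS_1$. Since $t$ can be taken arbitrarily close to $\sum p_S(u_n)$, the property follows. □

This condition is strictly weaker than local completeness of $S$. For example, give $c_0$ the norm $\sup_n2^{-n}|x_n|$. The usual unit ball of $c_0$ is then closed and $\sigma$-convex, but not locally complete.

Combining Theorems 2.1 and 4.1, we obtain an explicit list of the admissible perturbations in the spaces considered in [5].

**Corollary 4.2.** *On a locally complete locally convex space, a perturbation $\varphi$ satisfies the statements of Theorem 1.2 if and only if each $\ell\in X^*$ satisfies* (2) *for some $c>0$.*

In locally convex spaces a failure of the principle cannot be repaired by allowing the constant to depend on $f$ and $z$.

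**Theorem 4.3.** *Let $X$ be locally convex and suppose that $\varphi$ is not summing. Then there is a proper lsc function $f\ge0$ such that, for every $z\in\operatorname{dom}f$ and every $C>0$, some $x$ satisfies $f(x)+C\varphi(x-z)<f(z)$.*

**Proof.** *Case 1. $\varphi$ is not presumming.* By Theorem 2.1, after passing to a subsequence and changing the sign of $\ell$ if necessary, we find $\ell\in X^*$ and $u_n\in X$ with $n\varphi(u_n)<\min\{1,\ell(u_n)\}$. For $f=e^{-\ell}$ and any $z$,

$$f(z)-f(z+u_n)\ge\tfrac12f(z)\min\{1,\ell(u_n)\}>\tfrac n2f(z)\varphi(u_n).$$

Take $x=z+u_n$ with $n$ large.

*Case 2. $\varphi$ is presumming.* Take a $\varphi$-series $\sum u_n$ with sum in $\widehat X\setminus X$. Choose positive numbers $w_n\to\infty$ such that $g_n=w_n\varphi(u_n)+2^{-n}$ is summable. The maps

$$s(I)=\sum_{n\in I}u_n\in\widehat X,\qquad g(I)=\sum_{n\notin I}g_n$$

are continuous on the compact space of all subsets $I\subset\mathbb N$, the first by Lemma 2.1. Hence $f(x)=\min\{g(I):s(I)=x\}$ is lsc on $X$, and $f(0)<\infty$.

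Let $z\in\operatorname{dom}f$, and let $I$ attain the minimum. Since $s(I)\in X$ and $s(\mathbb N)\notin X$, infinitely many $n$ lie outside $I$. For these $n$ we have $f(z+u_n)\le f(z)-g_n$. Take $x=z+u_n$ with $n\notin I$ and $w_n\ge C$. □

## 5. The drop theorem, Phelps' lemma and $\sigma$-convexity

We now ask for which sets the geometric forms of the principle hold. As in [3,5], we pass to $X\times\mathbb R$. For a nonempty convex set $B\subset X$, put

$$\widetilde K=\{(tb,t):t\ge0,\ b\in B\}.$$

This is a convex cone. Let $\varphi_B(y,t)=t$ on $\widetilde K$, and $\varphi_B=+\infty$ elsewhere.

**Theorem 5.1.** *For a nonempty bounded convex set $B$ in a topological vector space $X$, the following are equivalent.*

(a) *$B$ is $\sigma$-convex.*

(b) *For every locally closed $A$ with $0\notin\operatorname{cl}(A-B)$ and every $x_0\in A$, there is $a\in A\cap D(x_0,B)$ with $A\cap D(a,B)=\{a\}$.*

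(c) *Statement* (b) *holds for closed sets $A$.*

**Proof.** (a)⇒(b). Choose a balanced $0$-neighborhood $U$ disjoint from $A-B$, and $M>1$ with $x_0-B\subset MU$. If $(y,s)\in(x_0,1)+\widetilde K$, then $y/s-b=(x_0-b)/s$ for some $b\in B$. Hence

$$(y,s)\in(x_0,1)+\widetilde K,\quad y/s\in A\quad\Longrightarrow\quad s<M.\tag{8}$$

Put $f(y,s)=-s$ if $1\le s\le M$ and $y/s\in A$, and $f(y,s)=+\infty$ otherwise. The map $(y,s)\mapsto y/s$ preserves local convergence on $X\times[1,M]$, so $f$ is locally lsc.

By (a), $\varphi_B$ is summing and $\varphi_B^\sigma=\varphi_B$. Theorem 3.1, applied at $(x_0,1)$, gives a point $(z,s)\in\operatorname{dom}f$ lying in $(x_0,1)+\widetilde K$. Thus $a=z/s\in A\cap D(x_0,B)$.

Since $A\cap B=\emptyset$, any other point of $A\cap D(a,B)$ has the form $(z+tb)/(s+t)$ with $t>0$ and $b\in B$. By (8), $s+t<M$. Hence

$$f(z+tb,s+t)+\varphi_B(tb,t)=f(z,s),$$

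contrary to Theorem 3.1(ii).

(b)⇒(c) is clear.

(c)⇒(a). We may assume $X\ne\{0\}$. Since $B$ is convex, it suffices to consider convex series $\sum t_nb_n$ with all $t_n>0$. For $n\ge0$ put $s_n=\sum_{i\le n}t_ib_i$ and $\tau_n=\sum_{i\le n}t_i$. As $B$ is bounded and convex, $(s_n)$ converges to some $b^*\in\widehat X$.

*Step 1. We show that $b^*\in X$ and that every line through $b^*$ meets $B$.* Fix $c,e\in X$ with $e\ne0$. The set

$$Q=\{c+s_n-(1+\tau_n)b:\ n\ge0,\ b\in B\}$$

is bounded. So there are $\rho>0$ and an open balanced $0$-neighborhood $U$ with $(\rho e+Q)\cap2U=\emptyset$. Put

$$x_0=c+\rho e,\qquad a_n=\frac{x_0+s_n}{1+\tau_n},\qquad A=\operatorname{cl}\{a_n:n\ge0\}.$$

Then $a_0=x_0$, and $a_n-b\notin U$ for all $n$ and all $b\in B$. Hence $0\notin\operatorname{cl}(A-B)$. Also $a_{n+1}\in D(a_n,B)\setminus\{a_n\}$.

The point $a\in A$ given by (c) is therefore none of the $a_n$, so it is their limit $(x_0+b^*)/2$. In particular, $b^*\in X$. Now repeat the construction with $c=b^*$. We obtain

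$$b^*+\tfrac12\rho e\in D(b^*+\rho e,B),$$

which forces $B$ to meet the line $b^*+\mathbb Re$.

*Step 2. We show that $b^*\in B$.* Translate so that $b^*=0$, and suppose that $0\notin B$. If all the $b_n$ lay on one line through $0$, they would lie on the same open half-line, contradicting $\sum t_nb_n=0$. So two of them span a plane $P$.

By separation in $P$, some nonzero linear functional $\ell$ on $P$ is nonnegative on $B\cap P$. It is positive at one of the two points, say $b_i$. The point

$$b'=\sum_{n\ne i}\frac{t_n}{1-t_i}\,b_n=-\frac{t_i}{1-t_i}\,b_i$$

is the sum of a convex series of $B$, and $\ell(b')<0$. The line $b'+\ker\ell\subset P$ misses $B$. This contradicts Step 1, applied to that series. □

**Theorem 5.2.** *Let $B$ be a nonempty bounded convex set in a topological vector space $X$, with $0\notin\operatorname{cl}B$, and let $K=\{tb:t\ge0,\ b\in B\}$. The following are equivalent.*

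(a) *Every convex series of $B$ converges to a point of $K$.*

(b) *For every locally closed $A$ and every $x_0\in A$ with $A\cap(x_0+K)$ bounded, there is $z\in A\cap(x_0+K)$ with $A\cap(z+K)=\{z\}$.*

(c) *Statement* (b) *holds for closed sets $A$.*

**Proof.** (a)⇒(b). By (a), $\varphi_B$ is summing, and $\varphi_B^\sigma(y,s)<\infty$ implies $s\ge0$ and $y\in K\cap s\operatorname{cl}B$. Choose a balanced $0$-neighborhood $U$ missing $\operatorname{cl}B$, and $M>0$ with $(A-x_0)\cap K\subset MU$. Then

$$y\in A,\quad\varphi_B^\sigma(y-x_0,s)<\infty\quad\Longrightarrow\quad s<M.\tag{9}$$

Let $f(y,s)=-s$ on $A\times[0,M]$, and $f=+\infty$ elsewhere. Theorem 3.1, applied at $(x_0,0)$, gives $(z,s)\in\operatorname{dom}f$ with $\varphi_B^\sigma(z-x_0,s)<\infty$. Hence $z\in A\cap(x_0+K)$.

Suppose that $z+tb\in A$ with $t>0$ and $b\in B$. Subadditivity of $\varphi_B^\sigma$ and (9) give $s+t<M$. Then $f(z+tb,s+t)+\varphi_B(tb,t)=f(z,s)$, contrary to Theorem 3.1(ii).

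(b)⇒(c) is clear.

(c)⇒(a). Let $s_n$, $n\ge0$, be the partial sums of a convex series of $B$ with positive coefficients. They form a Cauchy sequence. Apply (c) to the bounded set $A=\operatorname{cl}\{s_n\}$ and $x_0=0$. Since $s_{n+1}\in(s_n+K)\setminus\{s_n\}$, the resulting point $z\in K$ is none of the $s_n$. Hence it is their limit. □

**Remark 5.1.** A locally complete bounded convex set is $\sigma$-convex. Thus Theorems 5.1 and 5.2 contain the cases of [5, Theorems 1.5 and 5.1] in which $B$ is locally complete. They replace that hypothesis by a necessary and sufficient one, and they need neither local convexity of $X$ nor any closedness of $B$.

**Remark 5.2.** The linear structure is essential for the converse in Theorem 1.2. On a nontrivial compact abelian group every lsc $f$ attains its minimum, so (c) holds for $\varphi=0$, which is not summing. In Lemma 4.1 linearity enters through the inequality $q(mx)\ge q(x)$.
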